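# Freezing and aging in a balanced neuronal network with a shared adaptive threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fully connected excitatory/inhibitory network of Girardi-Schappo *et al.*, with leakage parameter $\mu=0$. Its $N$ neurons carry multiplicatively adapting threshold variables and fire against the population mean of these variables. The hovering of this network near its critical point has been attributed to finite-size noise. We ask how long that description remains valid. If the mean-field fixed point is linearly stable, a network started in its basin obeys mean-field theory for a time $(1+o(1))\log N/D$, with $D$ explicit. Over longer windows, the fluctuations of the shared threshold are bounded below independently of $N$, whatever the synaptic dynamics. We then solve the later dynamics for slow adaptation, $(\log N)^5\ll\tau\le\exp(N^{1/4})$, from a uniform quiescent start, provided inhibition keeps the coupling critical or subcritical. The firing rate follows an explicit aging law. On the time scale $\tau$, the activity collapses onto a random Cantor set, whose Hausdorff dimension decreases from 1 to 0 with age. Silent intervals have a power-law distribution that does not depend on the distance to the critical point.

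---

Homeostatic networks usually oscillate irregularly around a critical point instead of settling on it, a behavior called self-organized quasi-criticality [1]. Kinouchi *et al.* [2] explained these oscillations as demographic noise acting on a weakly stable focus. They concluded that, at fixed recovery time, the oscillations disappear in large networks. Girardi-Schappo *et al.* [3] applied this picture to a balanced network with two homeostatic mechanisms. One is depression of inhibitory synapses [4]. The other is multiplicative threshold adaptation, which in Ref. [3] acts on the neurons through its population average.

This shared threshold raises two questions: (i) for how long does a large network stay near its mean-field state, and (ii) what does it do afterwards? The feedback regulates the mean of the threshold variables, but not their spread. For the first question, we show that the mean-field state has a sharp lifetime proportional to $\log N$, so the limits of large size and long time do not commute. For the second, we treat slow adaptation without supercritical excursions. There, a few neurons come to dominate the mean, and their individual spikes silence the whole network.

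Later work on adaptive thresholds also uses low-dimensional mean-field maps and simulations [5,6]. The closest mathematical results concern the random energy model [7] and sums of independent random exponentials [8]. Kabluchko obtained their functional limits and their lattice limits [9]. Localization in multiplicative growth has also been studied with resetting [10]. In our problem the sum controls the rate at which its own terms grow. The new results concern this closed loop and the spike trains it produces.

We first define the model and its mean-field map. We then compute the lifetime at fixed parameters, with both homeostatic mechanisms present. Finally, we derive the aging law and the exponents for slow adaptation.

## The Model

There are $pN$ excitatory and $qN$ inhibitory neurons, with $p,q>0$ and $p+q=1$. The variable $X_i[t]\in\{0,1\}$ records a spike. The firing densities of the two populations are $\rho_E,\rho_I$, and $\rho=p\rho_E+q\rho_I$. Let $\mathcal F_t$ be the history up to time $t$.

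The threshold variables obey

$$\theta_i[t+1]=(a+uX_i[t])\,\theta_i[t],\qquad a=1-1/\tau,\qquad b=a+u, \tag{1}$$

with $\tau>1$, $u>0$ and $\theta_i[0]>0$. The outgoing weight of inhibitory neuron $j$, in units of the excitatory weight $J$, obeys

$$g_j[t+1]=g_j[t]+\frac{G-g_j[t]}{\tau_W}-u_W\,g_j[t]X_j[t]. \tag{2}$$

We take $u_W+1/\tau_W\le1$ and $g_j[0]\in[0,G]$, so the weights stay in $[0,G]$.

As in Ref. [3], the neurons feel the population averages $\theta[t]=\langle\theta_i[t]\rangle$ and $g[t]=\langle g_j[t]\rangle$. For $\mu=0$, a neuron that fires at time $t$ is silent at time $t+1$. The others fire independently, given $\mathcal F_t$, with probability

$$\phi_t=\min\Big\{1,\ \Gamma\big(I+pJ\rho_E[t]-qJg[t]\rho_I[t]-\theta[t+1]\big)_+\Big\}. \tag{3}$$

Here $I>0$ is the input and $\Gamma>0$ is the gain. The static network is critical at $Y=I/\theta=1$ and $g_c=p/q-1/(q\Gamma J)$.

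Throughout, $C$ denotes a constant independent of $N$, and "whp" means with probability tending to one as $N\to\infty$.

## Order and control parameters

We measure hovering along the $Y$ axis by the relative motion of the shared threshold:

$$r_t=\frac{\theta[t+1]}{\theta[t]},\qquad d_t=|r_t-1|,\qquad \Delta(t_0,T)=\frac1T\sum_{t=t_0}^{t_0+T}d_t .$$

The control parameter is the observation time $T$, in units of $\log N$.

Assume $ab>1$, which holds for large $\tau$, and define

$$\phi^*=\frac{1-a}{a(b-1)},\qquad \pi=ab\,\phi^*,\qquad D=\frac{\log a+\pi\log b}{1+\pi}. \tag{4}$$

Then $0<\phi^*<1$ and $1-\pi=a(1-\phi^*)$. The numerator of $D$ equals

$$\pi\log\frac{\pi}{\phi^*}+(1-\pi)\log\frac{1-\pi}{1-\phi^*}.$$

This is a relative entropy, so $D>0$.

## Mean-field calculations

Refractoriness correlates spikes with thresholds and weights. We therefore include $\sigma=\langle\theta_iX_i\rangle$ and $w=\langle g_jX_j\rangle$ in the state $\mathbf y=(\rho_E,\rho_I,\theta,\sigma,g,w)$. Equations (1)–(3) give exactly $\mathbb E(\mathbf y[t+1]\mid\mathcal F_t)=f(\mathbf y[t])$, where $f$ is the map

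$$\begin{aligned}
\rho_{E}'&=\phi(1-\rho_E), & \rho_I'&=\phi(1-\rho_I),\\
\theta'&=a\theta+u\sigma, & \sigma'&=a\phi(\theta-\sigma),\\
g'&=a_Wg+G/\tau_W-u_Ww,\quad & w'&=\phi\big[a_W(g-w)+(1-\rho_I)G/\tau_W\big].
\end{aligned} \tag{5}$$

Here $a_W=1-1/\tau_W$, and $\phi$ is given by Eq. (3). Every fixed point with $\theta>0$ has $\phi=\phi^*$. It describes asynchronous irregular firing with a constant spiking probability.

As a numerical example, take $I=1$ and the parameters of Ref. [3]: $\tau=\tau_W=100$, $u=u_W=0.1$, $G=7.35$, $\Gamma=1$, $J=10$ and $p=0.8$. The fixed point has $\rho\approx0.101$, $g\approx3.64$ and $Y\approx1.04$. Its eigenvalues are $-\phi^*$ and the roots of

$$x^5-2.20442x^4+1.35565x^3-0.06628x^2-0.07735x-0.00549$$

(coefficients rounded). These are approximately $0.976\pm0.052i$, $0.474$, $-0.121$ and $-0.100$, so the fixed point is a stable focus.

The map (5) does not see the spread of the $\theta_i$. We follow it through fractional moments, a standard tool for directed polymers [11]. For $\gamma>0$, let

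$$M_\gamma(\phi)=\begin{pmatrix}(1-\phi)a^\gamma&\phi\, b^\gamma\\ a^\gamma&0\end{pmatrix},$$

with rows and columns indexed by $X=0,1$. Let $\lambda(\gamma)$ be the Perron eigenvalue of $M_\gamma(\phi^*)$, and let $v$ be a positive right eigenvector. The eigenvalue solves

$$(1-\phi^*)a^\gamma\lambda^{-1}+\phi^*(ab)^\gamma\lambda^{-2}=1.$$

Thus $\lambda(1)=1$, and implicit differentiation gives

$$\log\lambda(\gamma)=(\gamma-1)\big(D+o(1)\big)\qquad(\gamma\to1). \tag{6}$$

Set $U_t=\sum_i\theta_i[t+1]^\gamma\, v(X_i[t])$. Then

$$\mathbb E(U_{t+1}\mid\mathcal F_t)=\sum_i\theta_i[t+1]^\gamma\,\big(M_\gamma(\phi_t)v\big)(X_i[t]).$$

Entry by entry, $M_\gamma(\phi)\le e^{C_0|\phi-\phi^*|}M_\gamma(\phi^*)$, where $C_0=1/\min(\phi^*,1-\phi^*)$. Hence

$$U_t\,\lambda(\gamma)^{-t}\exp\Big(-C_0\sum_{t'<t}|\phi_{t'}-\phi^*|\Big)\quad\text{is a supermartingale.} \tag{7}$$

We also use the von Bahr–Esseen inequality [12]: independent centered variables $V_i$ satisfy $\mathbb E|\sum V_i|^\gamma\le2\sum\mathbb E|V_i|^\gamma$ for $1\le\gamma\le2$.

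## Lifetime of the mean-field state

**Theorem 1.** *Fix all parameters except $N$, with $ab>1$, and let $0<\varepsilon<1$.*

*(a) There are $\eta,\kappa,C>0$, depending only on $a,b,\varepsilon$, such that for all $N$, all $t_0$ and all integers $T\ge1$ with $T\ge(1+\varepsilon)\log N/D$,*

$$\mathbb P\big(\Delta(t_0,T)\le\eta\mid\mathcal F_{t_0}\big)\le Ce^{-\kappa T}.$$

*In particular, $\liminf_{T\to\infty}\Delta(0,T)\ge\eta$ almost surely, for every $N$. This remains true if Eq. (3) is replaced by any $\mathcal F_t$-measurable $\phi_t\in[0,1]$.*

*(b) Suppose $f$ has a fixed point with $\theta>0$ whose eigenvalues lie strictly inside the unit circle. Let $\mathbf y[0]$ lie in a fixed compact subset of its basin, and let $\max_i\theta_i[0]\le C$. Put $T=\lfloor(1-\varepsilon)\log N/D\rfloor$. Then, for some $\kappa>0$, whp*

$$\max_{t\le T}\big|\mathbf y[t]-f^t(\mathbf y[0])\big|\le N^{-\kappa}.$$

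*In particular, $\Delta(0,T)\to0$ in probability.*

**Proof of (a).** We show that a steady threshold forces $\phi_t\approx\phi^*$, and that this firing probability cannot sustain the threshold for long.

Since $r_t=a+u\sigma[t]/\theta[t]$, the equation for $\sigma'$ gives

$$\mathbb E(r_{t+1}\mid\mathcal F_t)=a+a\phi_t\frac{b-r_t}{r_t}.$$

By Eq. (4), this is equivalent to

$$a(b-1)(\phi_t-\phi^*)=\mathbb E(r_{t+1}-1\mid\mathcal F_t)+ab\,\phi_t\frac{r_t-1}{r_t}.$$

As $r_t\ge a$, we get

$$a(b-1)|\phi_t-\phi^*|\le\mathbb E(d_{t+1}\mid\mathcal F_t)+b\,d_t. \tag{8}$$

We have $0\le d_t\le u$. By Azuma's inequality, outside an event of conditional probability at most $e^{-\eta^2T/(2u^2)}$,

$$\sum_{t=t_0}^{t_0+T-1}\big[\mathbb E(d_{t+1}\mid\mathcal F_t)-d_{t+1}\big]\le\eta T.$$

Suppose this holds and $\Delta(t_0,T)\le\eta$. Then Eq. (8) and the bound $\log r_t\ge-d_t/a$ give

$$\sum_{t=t_0}^{t_0+T-1}|\phi_t-\phi^*|\le\frac{2+b}{a(b-1)}\,\eta T,\qquad \frac{\theta[t_0+T+1]}{\theta[t_0+1]}\ge e^{-\eta T/a}. \tag{9}$$

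Take $\gamma<1$. Subadditivity and concavity of $x^\gamma$ give

$$N^\gamma\theta^\gamma\le\sum_i\theta_i^\gamma\le N\theta^\gamma.$$

On the event (9), therefore, $U_{t_0+T}/U_{t_0}\ge C^{-1}N^{\gamma-1}e^{-\eta T/a}$. By Eq. (7) and Markov's inequality, the conditional probability of (9) is at most

$$CN^{1-\gamma}\lambda(\gamma)^Te^{C\eta T}.$$

Now $\log N\le DT/(1+\varepsilon)$. By Eq. (6), we can fix $\gamma$ close to 1 so that $N^{1-\gamma}\lambda(\gamma)^T\le e^{-2\kappa_0T}$ for some $\kappa_0>0$. Choosing $\eta$ with $C\eta\le\kappa_0$ proves the bound. The almost sure statement follows by Borel–Cantelli. ∎

**Proof of (b).** The map $f$ is locally Lipschitz. It is smooth near the fixed point, because $0<\phi^*<1$, and it contracts a ball around that point in a suitable norm. Orbits from the compact set enter the concentric ball of half the radius within a bounded number of steps. Two facts follow. Along these orbits, $\sum_t|\phi-\phi^*|\le C$. Also, an orbit perturbed by at most $e$ at each step stays within $Ce$ of the true orbit, for small $e$.

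By Eq. (6), choose $\gamma\in(1,2)$ and $\kappa\in(0,1/6)$ with $\lambda(\gamma)>1$ and $N^{1-\gamma}\lambda(\gamma)^T\le N^{-5\kappa}$. Let $\zeta$ be the first time at which $|\mathbf y[t]-f^t(\mathbf y[0])|>N^{-\kappa}$. For $t\le T$, on the event $\{t<\zeta\}$,

$$\sum_{t'<t}|\phi_{t'}-\phi^*|\le C+CTN^{-\kappa},$$

which is bounded. Equation (7) then gives $\mathbb E(U_t;\,t<\zeta)\le CN\lambda(\gamma)^t$.

Consider the noise $\boldsymbol\xi=\mathbf y[t+1]-f(\mathbf y[t])$. Its $\theta$ and $g$ components vanish. Its $\rho_E$, $\rho_I$ and $w$ components are averages of bounded, conditionally independent, centered terms. By Hoeffding's inequality, each exceeds $N^{-2\kappa}$ in modulus with probability at most $2\exp(-N^{1/3}/C)$. For the remaining component, the von Bahr–Esseen inequality gives

$$\mathbb E\big(|\xi_\sigma|^\gamma;\,t<\zeta\big)\le CN^{-\gamma}\,\mathbb E(U_t;\,t<\zeta)\le CN^{-5\kappa}.$$

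Thus $\mathbb P(|\xi_\sigma|>N^{-2\kappa},\,t<\zeta)\le CN^{-\kappa}$.

There are $O(\log N)$ steps. So whp every perturbation up to time $\min(\zeta,T)$ is $O(N^{-2\kappa})$, and so is the accumulated error. This forces $\zeta>T$. Finally, $d_t=|a+u\sigma/\theta-1|$ is bounded and vanishes at the fixed point, so $\Delta(0,T)\to0$. ∎

For the example above, $1/D\approx2900$ steps. With steps of 1 ms, the leading-order lifetime is about 40 s for $N=10^6$, and about 73 s for $N=10^{11}$.

## Slow homeostasis

To describe what follows the mean-field state, we let $\tau$ grow with $N$, keeping $u,I,\Gamma,J,p,G$ fixed. We assume:

- **(S1)** $\tau/(\log N)^5\to\infty$ and $\tau\le\exp(N^{1/4})$.
- **(S2)** The coupling $g[t]\in[0,G]$ is any function of the history satisfying $g[t]\ge g_c-\epsilon_N$, where $\epsilon_N\ge0$ is deterministic and $\epsilon_N\log N\to0$.
- **(S3)** $X_i[0]=0$ and $\theta_i[0]=I$ for all $i$.

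Condition (S2) replaces Eq. (2). It includes exact tuning to $g_c$, any static subcritical coupling, and depression with a floor at $g_c$. We do not claim that Eq. (2) alone enforces it.

Measure age by $s=t/(\tau\log N)$, and put

$$c=1+u,\qquad H(z)=z\log z-z+1,\qquad s_c=\frac{u}{H(c)}.$$

Equation (4) gives $\tau D\to1/s_c$, so $s_c$ matches the lifetime in Theorem 1.

The function $z/H(z)$ is strictly decreasing for $z>1$. For $s>s_c$, we can therefore define $z\in(1,c)$, $\alpha(s)$ and $\ell(s)$ by

$$1+s=\frac{z\log c}{H(z)},\qquad \alpha(s)=\frac{\log z}{\log c},\qquad \ell(s)=\frac1{H(z)}. \tag{10}$$

For $s\le s_c$, set $\alpha(s)=1$ and $\ell(s)=s/u$. Differentiation gives

$$\ell'(s)=\frac{\alpha(s)}{(1+u)^{\alpha(s)}-1}. \tag{11}$$

Let $R(t)=\sum_{t'\le t}\rho[t']$ be the number of spikes per neuron up to time $t$. Near age $s$, on the time scale $\tau$, the activity is described by

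$$R^s_N(x)=R\big(\tau(s\log N+x)\big)-R\big(\tau s\log N\big),\qquad x\ge0.$$

**Theorem 2.** *Assume (S1)–(S3).*

*(a) For every $s>0$, $R(\tau s\log N)/\log N\to\ell(s)$ in probability.*

*(b) For $0<s<s_c$, $R_N^s(x)\to x/u$ locally uniformly, in probability.*

*(c) For $s>s_c$, every subsequence has a further subsequence along which $R_N^s$ converges in law, locally uniformly, to a continuous nondecreasing random function $R^s$. Fix $B>\log c$. Almost surely, the support of $dR^s$ in $[0,B]$ has Hausdorff dimension $\alpha(s)<1$. As $\varepsilon\to0$, the number of its gaps longer than $\varepsilon$ lies between two positive random multiples of $\varepsilon^{-\alpha(s)}$.*

*(d) For $s>s_c$, the fraction of time steps in the window $0\le x\le B$ at which at least one neuron fires tends to zero in probability. In that window, the largest share $\max_i\theta_i/\sum_i\theta_i$ is bounded away from zero in probability.*

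The proof occupies the rest of this section and the next two. We first show that the network inverts a random function that does not depend on the feedback.

Fix $\bar s>s$ and $T=\lceil\bar s\,\tau\log N\rceil$. Replace the cap 1 in Eq. (3) by $1/2$. Lemma 1 shows that whp this cap is not reached by time $T$, so the change is harmless.

Take independent unit-rate Poisson processes $P_i$, and construct the network by

$$L_0=0,\qquad L_{t+1}=L_t-\log(1-\phi_t),$$

$$X_i[t+1]=(1-X_i[t])\,\mathbf 1\{P_i(L_{t+1})>P_i(L_t)\}.$$

The strong Markov property gives the correct law. Let $m_i[t]$ count the spikes of neuron $i$ up to time $t$, and put $Z_t=\sum_ic^{m_i[t]}$.

**Lemma 1.** *There is a deterministic $\delta=o(1/\log N)$ such that whp, uniformly for $t\le T$,*

$$L_{t+1}-L_t\le\delta,\qquad R(t)=L_t+o(1),$$

*and*

$$\log\frac{Z_t}N\ge\frac t\tau-o(1),\qquad\qquad \phi_t>0\ \Longrightarrow\ \log\frac{Z_t}N\le\frac t\tau+o(1). \tag{12}$$

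**Proof.** *Total activity.* No neuron fires while $\theta\ge I+pJ$, so $\theta\le b(I+pJ)$ at all times. Since

$$\theta_i[t+1]=Ia^{t+1}(b/a)^{m_i[t]}\le CN, \tag{13}$$

all counts up to time $T+1$ are at most $C\log N$, and so is $R(T+1)$.

The martingale $R(t)-\sum_{t'<t}\phi_{t'}(1-\rho[t'])$ has variance at most $\mathbb ER(T+1)/N$ for $t\le T+1$. By Doob's inequality it is uniformly $o(1)$ whp. Hence whp $\sum_{t\le T}\phi_t\le C\log N$.

*The field.* Let $h_t=I-\theta[t+1]$. Equation (3) gives

$$\min\{\tfrac12,\Gamma(h_t)_+\}\le\phi_t+\Gamma JG\rho[t],$$

so the left side has sum at most $C\log N$ over $t\le T$. Moreover, $h_{-1}=0$, and $(h_t)_+$ increases by at most $I/\tau$ per step. To reach a level $\eta\le1/\Gamma$, the field must spend at least $\eta\tau/(2I)$ steps at or above $\eta/2$. This requires $\eta^2\tau\le C\log N$. Therefore

$$\max_{t\le T}h_t\le C(\log N/\tau)^{1/2}.$$

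*The density.* Put $e=N^{-1/3}$. By Hoeffding's inequality and the upper bound on $\tau$, whp both $\rho_E[t+1]$ and $\rho_I[t+1]$ are within $e$ of their conditional means for all $t\le T$. Since $\phi_t\le1/2$, induction gives $|\rho_E-\rho_I|\le4e$. With $\epsilon'=q\Gamma J\epsilon_N$, condition (S2) now gives

$$\phi_t\le\big(\Gamma h_t+(1+\epsilon')\rho[t]+Ce\big)_+. \tag{14}$$

It follows that

$$\rho[t+1]\le\rho[t]-\rho[t]^2+\epsilon'\rho[t]+\chi,\qquad \chi=C(\log N/\tau)^{1/2}+Ce.$$

The right side increases with $\rho[t]$ on $[0,1/2]$. Induction then gives $\rho[t]\le\epsilon'+\sqrt\chi$, which is $o(1/\log N)$ by (S1) and (S2).

*Conclusion.* Let $\delta$ be a large constant multiple of $\epsilon'+\sqrt\chi$. The preceding bounds give $L_{t+1}-L_t\le\delta$ and $\theta[t+1]\ge I-\delta$. By Eq. (14), $\phi_t=0$ whenever $\theta[t+1]\ge I+\delta$.

Since $b/a=c+O(1/\tau)$ and $m_i[t]\le C\log N$, Eq. (13) gives $\theta[t+1]=Ie^{-t/\tau+o(1)}Z_t/N$. This proves (12). Finally,

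$$0\le L_t-\sum_{t'<t}\phi_{t'}(1-\rho[t'])\le\sum_{t'<t}\phi_{t'}(\phi_{t'}+\rho[t'])\le C\delta\log N,$$

so $R(t)=L_t+o(1)$. ∎

## Freezing of the thresholds

Let $S(L)=\sum_ic^{P_i(L)}$. We study this sum for $L$ within a fixed distance $K$ of a deterministic value $L^*$, chosen below.

Call neuron $i$ *clean* if no two points of $P_i$ in $[0,L^*+K]$ are within $2\delta$ of each other. Let $S^\circ$ be the sum restricted to clean neurons. On the event of Lemma 1, a clean neuron never has two such points in the same time step or in consecutive steps, so each point produces a spike. Thus

$$S^\circ(L_t)\le Z_t\le S(L_t)\qquad\text{whenever }t\le T\text{ and }L_t\le L^*+K. \tag{15}$$

For $s>s_c$, the limit of $S$ involves a Poisson cloud of particles on $\mathbb Z$, each stepping up independently at unit rate. At time $y\in\mathbb R$, the mean number of particles at level $j$ is

$$\nu_j(y)=e^{(z-1)y}z^{-j},$$

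with $z$ from Eq. (10). These intensities are consistent in time, because $\nu_j'=\nu_{j-1}-\nu_j$. Such clouds are familiar from Refs. [9,13]. Put

$$\Sigma(y)=\sum_{\text{particles}}c^{\,\text{level at time }y}.$$

Since $1<z<c$, finitely many particles have nonnegative levels, and the others contribute a finite mean. Thus $\Sigma$ is finite. It is the sum of its jumps, and these are dense. It increases strictly, from $0$ at $y=-\infty$ to $\infty$ at $y=\infty$.

The next lemma is a variant of the limit theorems in Refs. [8,9]. We prove it because we need a uniform coupling and the restriction to clean neurons.

**Lemma 2.** *For $s\ne s_c$ there are $L^*=(\ell(s)+o(1))\log N$ and a function $\psi$ with the following property. For every $K$, under suitable couplings,*

$$\sup_{|y|\le K}\Big|\log\frac{S(L^*+y)}{N^{1+s}}-\psi(y)\Big|\to0\quad\text{in probability},$$

*and the same holds for $S^\circ$. For $s<s_c$, $\psi(y)=uy$. For $s>s_c$, put $k=\lfloor(1+s)\log N/\log c\rfloor$. The statement then holds with $\psi=\omega+\log\Sigma$, along any subsequence on which the bounded sequence $k\log c-(1+s)\log N$ converges to $\omega$.*

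**Proof.** *Case $s<s_c$.* Take $L^*=(s/u)\log N$ and $L=L^*+y$. For $\gamma\in(1,2)$, the von Bahr–Esseen inequality gives

$$\mathbb E\Big|\frac{S(L)}{Ne^{uL}}-1\Big|^\gamma\le CN^{1-\gamma}e^{L(c^\gamma-1-\gamma u)}.$$

As $\gamma\to1$, $c^\gamma-1-\gamma u=(\gamma-1)(H(c)+o(1))$. Since $sH(c)/u<1$, the bound tends to zero for $\gamma$ close to 1. Monotonicity in $y$ makes the convergence uniform.

Weighting a unit-rate Poisson process by $c^{P(L)}$ changes its rate to $c$. Hence neurons that are not clean contribute at most a fraction $2\delta c^2(L^*+K)=o(1)$ of $\mathbb ES(L^*+K)$. They are negligible throughout the window.

*Case $s>s_c$.* Write $\mathrm{Po}_L(k)=e^{-L}L^k/k!$, and choose $L^*\in(0,k)$ with $N\,\mathrm{Po}_{L^*}(k)=1$. Stirling's formula gives $L^*H(k/L^*)=(1+o(1))\log N$. By Eq. (10), $k/L^*\to z$ and $L^*/\log N\to\ell(s)$.

Let $z_N=k/(L^*-K)$, so that $z_N\to z$. Ratios of consecutive Poisson probabilities give, for all $j\in\mathbb Z$,

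$$N\,\mathrm{Po}_{L^*-K}(k+j)\to\nu_j(-K),\qquad N\,\mathrm{Po}_{L^*-K}(k+j)\le Cz_N^{-j}.$$

Fix $M$. The numbers of neurons with $P_i(L^*-K)=k+j$, for $j\ge-M$, therefore converge jointly in total variation to the particle numbers of the cloud at time $-K$. Match these neurons with those particles, and give matched pairs the same later increments.

The mean contribution of the unmatched neurons to $c^{-k}S(L^*+K)$ is at most

$$Ce^{2uK}\sum_{j<-M}(c/z_N)^j.$$

This is small for large $M$, uniformly in large $N$. The same holds for the unmatched part of $\Sigma(K)$. By monotonicity, these bounds cover all $|y|\le K$.

It remains to check that the matched neurons are clean. Given $k+j$ points before time $L^*-K$, these points are independent and uniform. A close pair among them has probability $O(\delta(k+j)^2/L^*)=o(1)$ for fixed $j$. A close pair involving a later point has probability $O(\delta)$. The number and the levels $j$ of the matched neurons are tight, so whp all of them are clean.

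Let $N\to\infty$ and then $M\to\infty$. Since $\Sigma(-K)>0$, we may take logarithms. ∎

**Proof of Theorem 2(a), (b) and the convergence in (c).** The function $\psi$ increases strictly from $-\infty$ to $\infty$. Hence $\psi^{-1}(x)=\inf\{y:\psi(y)>x\}$ is finite and continuous. Fix $x\in\mathbb R$ and $0<\varepsilon<1$, and set

$$t=\lfloor\tau(s\log N+x)\rfloor,\qquad y=\psi^{-1}(x).$$

The law of $\psi$ does not depend on $N$. Up to an event of arbitrarily small probability, we may therefore assume that $K>|y|+2$, and that $\psi(y-\varepsilon)<x<\psi(y+\varepsilon)$ with a fixed positive margin.

Suppose $L_t<L^*+y-\varepsilon$. Then $Z_t\le S(L^*+y-\varepsilon)$, and the first part of (12) gives $x\le\psi(y-\varepsilon)+o(1)$. This is a contradiction.

Suppose $L_t>L^*+y+2\varepsilon$. The increments of $L$ are at most $\delta$, so some $t'<t$ has $\phi_{t'}>0$ and $L_{t'}-L^*\in[y+\varepsilon,y+2\varepsilon]$. The second part of (12), together with (15), gives $\psi(y+\varepsilon)\le x+o(1)$. This is also a contradiction.

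Thus, under the coupling,

$$R\big(\tau(s\log N+x)\big)-L^*-\psi^{-1}(x)\to0\quad\text{in probability}. \tag{16}$$

Monotonicity and the continuity of $\psi^{-1}$ make this locally uniform in $x$. The limit of $R^s_N$ is therefore

$$R^s(x)=\psi^{-1}(x)-\psi^{-1}(0).$$

This proves (b) and the convergence in (c). It also proves (a) for $s\ne s_c$. The case $s=s_c$ follows from monotonicity and the continuity of $\ell$. ∎

## Exponents of the frozen phase

Let $s>s_c$. The support of $d\psi^{-1}$ is the closure $\mathcal C$ of the range of $\psi$. Its gaps are the intervals $(\psi(y-),\psi(y))$. Almost surely no two particles jump together, so no gap is longer than $\log c$. Since $\Sigma$ is the sum of its jumps, $\mathcal C$ has Lebesgue measure zero.

**End of the proof of (c).** We adapt the classical argument for ranges of subordinators [14]. It does not need independent increments, which $\Sigma$ lacks.

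For $B>\log c$ we have $\psi^{-1}(0)<\psi^{-1}(B)$. Hence $\mathcal C\cap[0,B]$ contains the closure of $\psi([y_1,y_2])$ for some nondegenerate rational interval, and is contained in another set of this form. It suffices to treat one fixed interval $[y_1,y_2]$. Implied constants below may be random.

Each particle leaves a given level at most once. The number $A_j$ of jumps from level $-j$ during $(y_1,y_2]$ is therefore Poisson, with mean

$$z^j\int_{y_1}^{y_2}e^{(z-1)y}\,dy.$$

By Chebyshev's inequality and Borel–Cantelli, $A_j\asymp z^j=c^{\alpha j}$ almost surely as $j\to\infty$. Each such jump creates a gap of length

$$\log\Big(1+\frac{uc^{-j}}{\Sigma(y-)}\Big)\asymp c^{-j}.$$

Only finitely many jumps start from nonnegative levels. Summing over $j$, the number of gaps longer than $\varepsilon$ is $\asymp\varepsilon^{-\alpha}$, and the shorter gaps have total length $O(\varepsilon^{1-\alpha})$.

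Removing the long gaps thus leaves $O(\varepsilon^{-\alpha})$ intervals of total length $O(\varepsilon^{1-\alpha})$. They can be covered by $O(\varepsilon^{-\alpha})$ intervals of length $\varepsilon$, so the dimension is at most $\alpha$.

For the lower bound, divide $[y_1,y_2]$ into equal cells of length comparable to $j^2z^{-j}$. A given cell contains no jump from level $-j$ with probability at most $e^{-j^2/C}$. Since $\sum_jz^je^{-j^2/C}<\infty$, almost surely every cell contains such a jump, for all large $j$.

An increment of $y$ of at least $Cj^2z^{-j}$ therefore raises $\psi$ by at least a fixed multiple of $c^{-j}$. So $\psi^{-1}$ is Hölder continuous of every order $\alpha'<\alpha$ on $[\psi(y_1),\psi(y_2)]$. It maps the closure of $\psi([y_1,y_2])$ onto an interval. That set must then have dimension at least $\alpha'$ for every $\alpha'<\alpha$. ∎

**Proof of (d).** By Eq. (16), we may assume $|L_t-L^*|\le K$ throughout the window. A spike at time $t+1$ requires $\phi_t>0$. Equations (12) and (15) and Lemma 2 then place $t/\tau-s\log N$ within $o(1)$ of $\mathcal C$. Since $\mathcal C$ is closed and has measure zero, these times form a vanishing fraction of the window.

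For the second claim, choose $M$ in Lemma 2 so large that the highest particle at time $-K$ is matched, up to an event of small probability. Let $j_0$ be its level. Throughout the window, the corresponding neuron has share at least $(1-o(1))\,c^{j_0}/\Sigma(K)$. The random variable $c^{j_0}/\Sigma(K)$ is positive, and its law does not depend on $N$. ∎

## Discussion

The gaps have a simple origin. When a neuron holding a share $\omega_i$ of the total threshold fires, the shared threshold is multiplied by about $1+u\omega_i$. The whole network is then silent for about $\tau\log(1+u\omega_i)$ steps. After freezing, the shares have a heavy-tailed distribution, and the silent intervals inherit it.

Equation (11) ties this fine structure to the firing rate. Averaged over windows of length proportional to $\tau\log N$, the rate is asymptotically the corresponding average of

$$\frac1\tau\,\frac{\alpha(s)}{(1+u)^{\alpha(s)}-1}.$$

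It starts at the mean-field value $1/(u\tau)$ and drifts to $1/[\tau\log(1+u)]$. For $u=0.1$ this is a change of only 5%, while the dimension of the activity falls from 1 to 0. Freezing occurs at $s_c\approx20.7$, and the dimension is $1/2$ at $s\approx84$. For any $u$, $\alpha(s)\sim\sqrt{2/(s\log c)}$ as $s\to\infty$.

The exponent $\alpha$ depends only on $u$ and the age. It is the same at the directed percolation point and deep in the subcritical phase. Power-law silent intervals in this model are therefore no evidence of synaptic tuning to criticality.

The results have three limitations.

1. They concern the shared threshold, as defined in Ref. [3]. If each neuron fires against its own $\theta_i$, as in Ref. [6], each variable has a restoring feedback and our theorems do not apply.
2. Theorem 2 requires (S1)–(S3). At fixed $\tau$, including networks that depression makes supercritical, we prove persistent fluctuations but not their detailed law.
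3. The lifetimes quoted in seconds are leading-order values. We have not estimated their finite-size corrections.

## Concluding remarks

A linearly stable mean-field fixed point does not keep this homeostatic network steady. It describes the network for a time $\log N/D$, and beyond that time no common feedback can make the hovering vanish with network size. With slow adaptation and critical or subcritical coupling, the later state is explicitly solvable. A few neurons carry the shared threshold, the firing rate ages, and the activity concentrates on a Cantor set of times with dimension given by Eq. (10).
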